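\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\rvec}{\mathbf r}
\newcommand{\tvec}{\mathbf t}
\newcommand{\one}{\mathbf 1}
\newcommand{\cH}{\mathcal H}
\title{A dimension-free correction for substituting\\binomial confidence limits into coherent systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Evaluating a reliability function at the lower confidence limits of its components gives a simple lower limit for the system.
The usual justification divides the error probability by the number of components.
We show that a constant can replace this divisor for Clopper--Pearson limits, provided that component states are independent and each component has its own independent binomial sample.
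For every monotone structure, every number of components and all sample sizes, component limits at error level $\alpha\le1/4$ give system noncoverage at most $3.15\alpha$.
For $\alpha\le0.001$ the noncoverage is at most $\alpha$, so no correction is needed.
The proofs bound the reliability function by a combination of hazard transforms, after shifting and rescaling each component separately.
The resulting limit also bounds from below the Buehler limit for the ordering that it induces, with no search over parameters.
The dimension-free conclusion fails when components share test data, and it fails for the usual exponential-lifetime limits.
Whether the factor $3.15$ can be removed for general structures when $\alpha>0.001$ remains open.
\end{abstract}
\noindent\textbf{Keywords:} coherent systems; Clopper--Pearson limits; Bonferroni correction; hazard transform; Buehler confidence limits.

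\section{Introduction}
An analyst with a lower confidence limit for each component can insert these limits into the system reliability function.
This needs one function evaluation and no optimization, but the confidence level of the result is unclear.
For example, \citet{li2026} considers two series components that pass six and eight tests without failure.
The product of their $90\%$ Clopper--Pearson limits is $0.51090$.
Since the simultaneous-coverage argument guarantees only $81\%$ for that product, the comparator used there is the Bonferroni product $0.41738$.

With $d$ components at error level $\alpha$, the same argument guarantees coverage $(1-\alpha)^d$, which is useless for a large system.
It treats any overstated component as a failure of the system limit.
It gives no credit for the other components, most of which are understated.
Buehler's construction avoids this loss by optimizing over all component reliabilities \citep{buehler1957}.
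\citet{li2026} shows how to certify that optimization and identifies dimension as its main computational obstacle.

We ask whether the substituted limit needs a correction that grows with $d$ at all.
For a fixed system and large samples, linearization suggests that it does not.
That argument says nothing about a network with many more components than tests per component.
In such a network the importance of one component can change by orders of magnitude when the others are replaced by their limits.

We obtain three results for monotone systems with independent component states.
First, if each component has its own independent binomial sample and $\alpha\le1/4$, the substituted Clopper--Pearson limit has noncoverage at most $3.15\alpha$ (Theorem~\ref{thm:constant}).
The structure, dimension, sample sizes and true reliabilities are arbitrary.
Second, in the same model with $\alpha\le0.001$, the noncoverage is at most $\alpha$, which is best possible (Theorem~\ref{thm:exact}).
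Third, the classical guarantee $(1-\alpha)^d$ cannot be improved if several components share each of $d$ samples, or if the usual exponential-lifetime limits replace the binomial ones (Proposition~\ref{prop:fail}).
The first two results therefore do not follow from the coverage of the component limits alone.

Section~\ref{sec:literature} discusses earlier work, and Section~\ref{sec:framework} sets out the model.
Section~\ref{sec:general} proves a composition inequality for arbitrary independent estimates.
Section~\ref{sec:binomial} applies it to binomial limits, and Section~\ref{sec:exact} removes the constant at small error levels.
Examples and open questions follow in Sections~\ref{sec:examples} and~\ref{sec:conclusion}.

\section{Related work}
\label{sec:literature}
\subsection{System limits from component data}
Likelihood-ratio limits for series and parallel configurations \citep{madansky1965} were extended to monotone structures by \citet{myhre1968}; their calibration is asymptotic.
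\citet{hryniewicz2009} reviews limits computed from subsystem data.
For failure-free tests, \citet{bishop2020} give a conservative bound for any structure in terms of its least-tested cut set.
Buehler limits are valid for all structures and outcomes, although their quality depends on the ordering \citep{kabaila2002,lloyd2003} and their certified computation is a global optimization problem \citep{li2026}.

The closest precedent is Pavlov's method of substitution, described by \citet{gnedenko1999}.
It justifies inserting unadjusted component limits, notably for exponential test data, under convexity conditions on the reliability index and a lower bound on the confidence level.
The idea that substitution may need no correction belongs to that work.
A general reliability polynomial lacks the convexity needed to reduce the question to a weighted sum.
We know of no earlier dimension-free, finite-sample guarantee for substitution into every coherent structure.

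\subsection{Tail inequalities and hazard transforms}
Upper quantiles of sums of independent exponential variables are subadditive sufficiently far into the tail \citep{bock1987,roosta2015}.
Expected shortfall is subadditive under any dependence, as follows from the minimization formula of \citet{rockafellar2000}.
Theorem~\ref{thm:compose} uses a condition of the same form, but treats monotone multi-affine functions of independent estimates.

Our structural input is the hazard-transform inequality behind the closure theorem for increasing failure rate averages \citep{birnbaum1966,esary1970}, applied with success and failure interchanged.
We apply it after moving the origin of each component to a point below its true reliability.
This puts components of very different precision on one scale.
The induction in Section~\ref{sec:exact} follows the excessive-function method of \citet{dubins1965}.

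\section{Statistical formulation}
\label{sec:framework}
Let $Z_1,\ldots,Z_d$ be independent component states with $\Prb(Z_i=1)=r_i$, and put
\begin{equation}
f(\rvec)=\E\,u(Z),\qquad u:\{0,1\}^d\to[0,1]\ \text{nondecreasing}.
\label{eq:system}
\end{equation}
A binary $u$ gives the reliability of a monotone structure, including every coherent system.
Other choices give expected performance measures.
The function $u$ is fixed before the data are seen.

The data are independent counts $X_i\sim\operatorname{Bin}(n_i,r_i)$ with $n_i\ge1$.
For a count $X$ with sample size $n$, write $F_x(r)=\Prb_r(X\ge x)$.
The lower limit of \citet{clopper1934} is defined by $c_{n,\alpha}(0)=0$ and $F_x\{c_{n,\alpha}(x)\}=\alpha$ for $1\le x\le n$.
We study the substituted limit
\[
S_\alpha(X)=f\{c_{n_1,\alpha}(X_1),\ldots,c_{n_d,\alpha}(X_d)\}
\]
and its noncoverage $\Prb_{\rvec}\{S_\alpha(X)>f(\rvec)\}$.
Results for upper limits follow by interchanging success and failure.
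Throughout,
\[
h(r)=-\log(1-r),\qquad \lambda=h(\alpha),\qquad v_+=\max(v,0).
\]

One reduction will be used repeatedly.
If the estimate of component $i$ never exceeds $r_i$, replacing it by $r_i$ can only increase noncoverage.
Averaging $u$ over $Z_i$ then gives a function of the form \eqref{eq:system} in the other components.
Such a component can therefore be removed from the problem.

\section{A general composition inequality}
\label{sec:general}
\subsection{Hazard transforms}
Fix scales $\sigma_1,\ldots,\sigma_d>0$.
For $\tvec\in[0,\infty)^d$, let $Y_1,\ldots,Y_d$ be independent binary variables with $\Prb_{\tvec}(Y_i=0)=e^{-\sigma_it_i}$.
For a nondecreasing $\varphi:\{0,1\}^d\to\{0,1\}$ with $\varphi(0)=0$, define
\[
H_\varphi(\tvec)=-\log\Prb_{\tvec}\{\varphi(Y)=0\}.
\]
Let $\cH$ be the set of nonnegative linear combinations of these functions.
We use the same symbol for the corresponding class on a subset of the coordinates.
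When coordinate $j$ is singled out, $\Omega(t,\cdot)$ denotes the section of $\Omega$ at $t_j=t$.

\begin{proposition}[Properties of the class]
\label{prop:class}
Let $\Omega\in\cH$.
\begin{enumerate}
\item[(a)] The function $\Omega$ is continuous, nondecreasing and concave in each coordinate separately.
It is either identically zero or positive on $(0,\infty)^d$.
\item[(b)] For $0\le s\le1$, we have $\Omega(s\tvec)\le s\,\Omega(\tvec)$.
\item[(c)] The section $\Omega(0,\cdot)$ belongs to $\cH$.
For each $t\ge0$ and each point $\tvec^*$ of the remaining coordinates, there are $b\ge0$ and $\widetilde\Omega\in\cH$ such that $\Omega(t,\cdot)\le b+\widetilde\Omega$, with equality at $\tvec^*$.
\item[(d)] If $\xi_1,\ldots,\xi_d$ are independent and nonnegative with means at most $\beta$, then
\[
\Prb\{\Omega(\xi)>\Omega(s\one)\}\le\beta/s,\qquad s>0.
\]
The same inequality holds for every section $\Omega(t,\cdot)$.
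\end{enumerate}
\end{proposition}
\begin{proof}
For (a)--(c) it suffices to treat $\Omega=H_\varphi$.
As a function of $t_j$, it has the form $-\log(A+Be^{-\sigma_jt_j})$ with $A,B\ge0$, which is nondecreasing and concave.
If $\varphi\not\equiv0$ and all $t_i>0$, then $\varphi(Y)=1$ has positive probability.
This proves (a).

Part (b) is the inequality $Q(q_1^s,\ldots,q_d^s)\ge Q(q_1,\ldots,q_d)^s$ of \citet{birnbaum1966}, where $Q$ is the probability of a decreasing event and $q_i=\Prb(Y_i=0)$.
For $0<s\le1$ it follows by induction on $d$, since concavity of $v\mapsto v^s$ gives
\[
\{qA+(1-q)B\}^s-(qA)^s\le B^s-(qB)^s,\qquad A\ge B\ge0.
\]

For (c), let $\varphi_0,\varphi_1$ be the restrictions of $\varphi$ to $y_j=0,1$, and put $\rho=e^{-\sigma_jt}$.
Then $H_\varphi(0,\cdot)=H_{\varphi_0}$ and $H_\varphi(t,\cdot)=\Lambda(H_{\varphi_0},H_{\varphi_1})$, where
\[
\Lambda(v_0,v_1)=-\log\{\rho e^{-v_0}+(1-\rho)e^{-v_1}\}.
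\]
The second argument and its summand are omitted if $\varphi_1\equiv1$.
The function $\Lambda$ is concave and nondecreasing, with $\Lambda(0)\ge0$.
Its tangent plane at the point determined by $\tvec^*$ therefore lies above it and has nonnegative slopes and intercept.
This plane is the required majorant.

For (d), we may assume that $s\ge\beta$ and $\Omega\not\equiv0$.
Jensen's inequality in one coordinate at a time, followed by (b), gives
$\E\,\Omega(\xi)\le\Omega(\beta\one)\le(\beta/s)\Omega(s\one)$.
Now apply Markov's inequality.
For a section, apply this result to the function $\widetilde\Omega$ from (c) with $\tvec^*=s\one$.
\end{proof}

\subsection{Shifting and rescaling the components}
\begin{proposition}[Reduction to hazard transforms]
\label{prop:reduce}
Suppose that $h(r_i)=a_i+\sigma_i<\infty$, with $a_i\ge0$ and $\sigma_i>0$.
There is an $\Omega\in\cH$ such that, for every $\mathbf c\in[0,1)^d$,
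\[
f(\mathbf c)-f(\rvec)\le\Omega(\tvec)-\Omega(\one),
\qquad\text{where } t_i=\frac{\{h(c_i)-a_i\}_+}{\sigma_i}.
\]
\end{proposition}
\begin{proof}
Let $B_1,\ldots,B_d$ be independent binary variables, independent of $Y$, with $\Prb(B_i=0)=e^{-a_i}$.
Put $\phi(\tvec)=\E_{\tvec}\,u(B\vee Y)$, where $\vee$ is the coordinatewise maximum.
Coordinate $i$ of $B\vee Y$ vanishes with probability $e^{-a_i-\sigma_it_i}$.
Hence $\phi(\one)=f(\rvec)$ and, by monotonicity, $f(\mathbf c)\le\phi(\tvec)$.

The function $v(y)=\E\,u(B\vee y)$ is nondecreasing.
Its level sets give a finite expansion $v=v(0)+\sum_k\mu_k\varphi_k$, where $\mu_k\ge0$ and each $\varphi_k$ is binary, nondecreasing and zero at the origin.
Thus $\phi=v(0)+\sum_k\mu_k(1-e^{-H_{\varphi_k}})$.
By concavity of $1-e^{-H}$ in $H$, the assertion holds with $\Omega=\sum_k\mu_ke^{-H_{\varphi_k}(\one)}H_{\varphi_k}$.
\end{proof}

\begin{theorem}[Composition of independent estimates]
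\label{thm:compose}
Let $C_1,\ldots,C_d$ be independent variables in $[0,1)$.
Suppose that, for each $i$, either $C_i\le r_i$ almost surely, or $r_i<1$ and some $a_i\in[0,h(r_i))$ satisfies
\begin{equation}
\E\{h(C_i)-a_i\}_+\le\beta\{h(r_i)-a_i\}.
\label{eq:shortfall}
\end{equation}
Then $\Prb\{f(C_1,\ldots,C_d)>f(\rvec)\}\le\beta$ for every $f$ of the form \eqref{eq:system}.
\end{theorem}
\begin{proof}
Remove the components of the first kind.
For the others, put $\sigma_i=h(r_i)-a_i$ and $\xi_i=\{h(C_i)-a_i\}_+/\sigma_i$, so that $\E\xi_i\le\beta$.
By Proposition~\ref{prop:reduce}, noncoverage implies $\Omega(\xi)>\Omega(\one)$.
Apply Proposition~\ref{prop:class}(d) with $s=1$.
\end{proof}

Condition \eqref{eq:shortfall} implies that the average of the largest fraction $\beta$ of the values of $h(C_i)$ is at most $h(r_i)$.
It concerns one component at a time.
The shift $a_i$ may depend on the unknown $r_i$, since it is used only in the proof.

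\section{Bounds for binomial components}
\label{sec:binomial}
\subsection{The distribution of a Clopper--Pearson limit}
Fix one component and omit its index.
Write
\[
c_x=c_{n,\alpha}(x),\qquad h_x=h(c_x),\qquad
K_x=\frac{c_xF_x'(c_x)}{\alpha},\qquad J_x(s)=F_x(1-e^{-s}),
\]
where $K_x$ is defined for $1\le x\le n$.
Then $h_1=\lambda/n$, and differentiation gives
\begin{equation}
rF_x'(r)=x\binom nx r^x(1-r)^{n-x},\qquad
J_{x+1}'=(n-x)(J_x-J_{x+1}).
\label{eq:derivatives}
\end{equation}
We use the theorem of \citet{greenberg2014} that $\Prb_r(X\ge nr)>1/4$ whenever $r>1/n$.
The monotonicity in part (a) below is an instance of the dispersive ordering of \citet{lewis1981}; we include a direct proof.

\begin{proposition}[Slopes and spacings]
\label{prop:slopes}
\leavevmode
\begin{enumerate}
\item[(a)] For $0<\alpha<1$, we have $K_1\le\cdots\le K_n$ and $F_x(r)\le\alpha(r/c_x)^{K_x}$ for $1\le x\le n$ and all $r$.
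\item[(b)] If $1\le p<2$ and $\alpha\le(2-p)^2/4$, then $K_x(1-c_x)\ge p$ for $2\le x\le n$, and $h_{x+1}-h_x\le1/(n-x)$ for $1\le x<n$.
\end{enumerate}
\end{proposition}
\begin{proof}
Define $I_x$ on $[0,1]$ by $I_x\{F_x(r)\}=rF_x'(r)$.
By \eqref{eq:derivatives},
\[
I_x'\{F_x(r)\}=x-\frac{(n-x)r}{1-r}=\frac{x-nr}{1-r}.
\]
Thus $I_x$ is nonnegative and concave, with $I_x(0)=0$, and $I_x(v)/v$ is nonincreasing.
It follows that $\log F_x$ is concave in $\log r$.
Its tangent at $c_x$ gives the power bound in (a).

The function $F_x$ is the distribution function of the uniform order statistic $U_{(x)}$.
The ratio $V=U_{(x)}/U_{(x+1)}$ is independent of $U_{(x+1)}$, so $F_x(r)=\E F_{x+1}(\min\{1,r/V\})$.
Differentiation and Jensen's inequality give
\[
rF_x'(r)\le\E I_{x+1}\bigl[F_{x+1}(\min\{1,r/V\})\bigr]\le I_{x+1}\{F_x(r)\}.
\]
At $r=c_x$ this is $K_x\le K_{x+1}$.

For (b), let $x\ge2$.
Letting $r$ decrease to $(x-1)/n$ in the Greenberg--Mohri inequality gives $F_x\{(x-1)/n\}\ge1/4$.
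Since $rF_x'\le xF_x$, the ratio $F_x(r)/r^x$ is nonincreasing.
Hence
\[
F_x\Bigl(\frac{x-p}{n}\Bigr)\ge\frac14\Bigl(1-\frac{p-1}{x-1}\Bigr)^x\ge\frac{(2-p)^2}{4}\ge\alpha,
\]
where Bernoulli's inequality is applied to $x-1$ of the $x$ factors.
Therefore $nc_x\le x-p$, and
\[
K_x=I_x(\alpha)/\alpha\ge I_x'(\alpha)\ge p/(1-c_x).
\]

Finally, let $1\le x<n$.
We have just shown that $c_{x+1}\le x/n$.
The derivative $J_{x+1}'(s)$ is proportional to $r^x(1-r)^{n-x}$ at $r=1-e^{-s}$, so $J_{x+1}$ is convex on $[0,h_{x+1}]$.
If $h_x+1/(n-x)<h_{x+1}$, then \eqref{eq:derivatives} gives the contradiction
\[
\alpha=J_x(h_x)=J_{x+1}(h_x)+\frac{J_{x+1}'(h_x)}{n-x}
\le J_{x+1}\Bigl(h_x+\frac1{n-x}\Bigr)<\alpha.\qedhere
\]
\end{proof}

A component with $r=0$ or $r>c_n$ is never overstated and can be removed.
Otherwise, put $\theta=h(r)$ and $m=\min\{x:c_x\ge r\}$.
Call the component \emph{regular} if $m\ge2$ and \emph{sparse} if $m=1$.
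A sparse component shows a success with probability at most $\alpha$.

\begin{proposition}[Component tails]
\label{prop:tails}
Let $1\le p<2$ and $\alpha\le(2-p)^2/4$.
\begin{enumerate}
\item[(a)] For a regular component, put $w=r/\{(1-r)K_m\}$.
Then $pw\le\theta$,
\[
\Prb\{h_X\ge\theta+pw(t-1)\}\le\alpha t^{-p}\quad(t>0),
\qquad \E(h_X-\theta)_+\le\alpha w.
\]
\item[(b)] For a sparse component, put $\tau=h_1/\theta\ge1$.
Then
\[
\Prb(h_X\ge t\theta)\le\alpha t^{-p}\quad(t>\tau),
\qquad \E(h_X-\theta)_+\le\lambda\theta.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
The second derivative of $(1-e^{-s})^k$ has the sign of $ke^{-s}-1$.
By Proposition~\ref{prop:slopes}(b), the function $\chi_x(s)=(1-e^{-s})^{K_x/p}$ is therefore convex on $[0,h_x]$ for $x\ge2$.

For a regular component, we claim that
\begin{equation}
(c_x/r)^{K_x/p}\ge1+\frac{h_x-\theta}{pw},\qquad1\le x\le n.
\label{eq:tangent}
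\end{equation}
For $x\ge m$, use the tangent to $\chi_x$ at $\theta$, together with $K_x\ge K_m$ and $h_x\ge\theta$.
For $x<m$, the left side is at least $(c_x/r)^{K_m/p}$, and we use the tangent to $\chi_m$ at $\theta$.
Evaluating the latter tangent at zero also gives $pw\le\theta$.

Given $t>0$, let $x$ be the smallest count with $h_x\ge\theta+pw(t-1)$, if there is one.
Then $x\ge1$, and \eqref{eq:tangent} with Proposition~\ref{prop:slopes}(a) gives $F_x(r)\le\alpha t^{-p}$.
For a sparse component and $x\ge2$, convexity and $\chi_x(0)=0$ give
\[
F_x(r)\le\alpha\{\chi_x(\theta)/\chi_x(h_x)\}^p\le\alpha(\theta/h_x)^p.
\]
This proves both tail bounds.

For either type, the spacing bound and \eqref{eq:derivatives} give
\begin{align*}
\E(h_X-\theta)_+
&\le(h_m-\theta)J_m(\theta)+\sum_{x=m}^{n-1}\frac{J_{x+1}(\theta)}{n-x}\\
&\le(h_m-\theta)J_m(\theta)+\int_0^\theta J_m(s)\,ds.
\end{align*}
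If $m=1$, this is at most $h_1J_1(\theta)\le h_1n\theta=\lambda\theta$.
If $m\ge2$ and $0<s\le\theta$, then $J_m(s)\le\alpha$ and
\[
(\log J_m)'(s)=\frac{I_m\{J_m(s)\}}{J_m(s)}\,\frac{e^{-s}}{1-e^{-s}}\ge K_m\frac{1-r}{r}=\frac1w.
\]
The integral is thus at most $wJ_m(\theta)$.
The tail bound with $p=1$ and $t=1+(h_m-\theta)/w$ gives $(h_m-\theta+w)J_m(\theta)\le\alpha w$, completing the proof.
\end{proof}

\subsection{A correction independent of the system}
\begin{theorem}[Dimension-free coverage]
\label{thm:constant}
In the model of Section~\ref{sec:framework}, let $0<\alpha\le1/4$.
For every $d$, every $f$ of the form \eqref{eq:system}, all sample sizes and all $\rvec\in[0,1]^d$,
\[
\Prb_{\rvec}\{S_\alpha(X)>f(\rvec)\}\le3.15\,\alpha.
\]
\end{theorem}
\begin{proof}
Put $\kappa=3.15$, so that $1+\log\kappa<\kappa-1$.
For a regular component, take $a=\theta-(1-1/\kappa)w\in[0,\theta)$.
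Proposition~\ref{prop:tails} with $p=1$ gives
\[
\E(h_X-a)_+\le\alpha w+w\int_{1/\kappa}^1\frac{\alpha}{t}\,dt
\le\alpha w(\kappa-1)=\kappa\alpha(\theta-a).
\]
For a sparse component, take $a=0$.
Since $\lambda\le4\alpha/3$,
\[
\E h_X\le\theta\,\Prb(X\ge1)+\lambda\theta\le\kappa\alpha\theta.
\]
Theorem~\ref{thm:compose} now applies with $\beta=\kappa\alpha$.
\end{proof}

\section{Validity without correction}
\label{sec:exact}
The use of Markov's inequality loses a constant factor even when $d=1$.
We recover it by conditioning on one suitably chosen component at a time.
Throughout this section, $\alpha\le0.001$, so $\alpha\le\lambda<0.001001$.

\subsection{Standardized components}
Use Proposition~\ref{prop:tails} with $p=1.9$.
Put $\sigma=0.7pw=1.33w$ for a regular component and $\sigma=\theta$ for a sparse one.
In both cases, $a=\theta-\sigma\ge0$.
Define
\[
\xi=\frac{(h_X-a)_+}{\sigma},\qquad\psi(t)=(0.3+0.7t)^{-1.9}.
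\]
The function $t\psi(t)$ is decreasing for $t\ge1$, and $t^{-1.9}\le\psi(t)$ there.
Proposition~\ref{prop:tails} gives
\begin{equation}
\Prb(\xi\ge t)\le\alpha\psi(t)
\quad\text{for }t>0\text{ if regular, and for }t>\tau\text{ if sparse}.
\label{eq:psitail}
\end{equation}
A sparse variable takes values in $\{0\}\cup[\tau,\infty)$ and satisfies
\begin{equation}
\Prb(\xi>0)=1-e^{-\lambda/\tau}\le\alpha,\qquad
\Prb(\xi>\tau\mid\xi>0)\le\alpha.
\label{eq:sparse}
\end{equation}
The last inequality holds because fewer than $n$ trials remain after the first success.

Both types satisfy
\begin{equation}
\Prb(\xi>0)\le10\alpha,\qquad\E\xi\le4\lambda,\qquad\E(\xi-\tfrac12)_+\le1.6\lambda.
\label{eq:moments}
\end{equation}
For a sparse variable, use \eqref{eq:sparse} and $\E(\xi-1)_+\le\lambda$.
For a regular variable, use $\E(\xi-1)_+\le\alpha/1.33<0.76\alpha$ and
\[
\psi(0)<10,\qquad
\int_0^1\psi=\frac{0.3^{-0.9}-1}{0.63}<3.11,\qquad
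\int_{1/2}^1\psi=\frac{0.65^{-0.9}-1}{0.63}<0.76.
\]

\subsection{Induction over the components}
For $0\le z\le2$, put
\[
W(z)=1-e^{-\lambda z}+7\lambda(z-1)_+.
\]
Then $W(1)=\alpha$ and $W(2)\ge8\lambda$, and all slopes of $W$ lie between $0.998\lambda$ and $8\lambda$.

\begin{proposition}[Tail of a hazard combination]
\label{prop:induction}
Let $\xi_1,\ldots,\xi_d$ be independent standardized components, each regular or sparse, with $\alpha\le0.001$.
If $\Omega\in\cH$ and $z=2\Omega(\tfrac12\one)\le2$, then
\[
\Prb\{\Omega(\xi)>1\}\le W(z).
\]
\end{proposition}
\begin{proof}
Write $A=\{\Omega(\xi)>1\}$ and use induction on $d$.
If $z=0$, then $\Omega\equiv0$ and there is nothing to prove.

For $d=1$, we have $\Omega(t)=zt$.
If the component is sparse and $z\tau\ge1$, then \eqref{eq:sparse} gives $\Prb(A)\le1-e^{-\lambda z}$.
Otherwise \eqref{eq:psitail} gives $\Prb(A)\le\alpha\psi(1/z)$.
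For $z\le1$ this is at most $\alpha z\le1-e^{-\lambda z}$.
For $1<z\le2$ it is at most $\alpha z^2\le\alpha+3\alpha(z-1)\le W(z)$.

Now let $d\ge2$.
For a coordinate $j$, define
\[
g=g_j=z-2\Omega(0,\tfrac12\one)\in[0,z],\qquad
\pi(t)=\Prb\{\Omega(t,\xi_{-j})>1\},
\]
so that $\Prb(A)=\E\,\pi(\xi_j)$.
We first bound $\pi$ and then choose $j$.

\smallskip\noindent\emph{Conditional bounds.}
Concavity in coordinate $j$ gives $\Omega(t,\tfrac12\one)\le(z-g)/2+gt$ for $t\ge1/2$.
By Proposition~\ref{prop:class}(b),
\begin{equation}
\Omega(t,s\one)\le2s\,\Omega\Bigl(\frac{t}{2s},\tfrac12\one\Bigr)\le s(z-g)+gt,
\qquad0<s\le\tfrac12\le t.
\label{eq:linear}
\end{equation}
Fix $t\ge1/2$ and put $z'=z-g+2gt\ge z$.

Suppose first that $z'\le2$.
Take the majorant $b+\widetilde\Omega$ of Proposition~\ref{prop:class}(c) at $\tfrac12\one$, so that $b+\widetilde\Omega(\tfrac12\one)\le z'/2\le1$.
If $b=1$, then $\widetilde\Omega\equiv0$ and $\pi(t)=0$.
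Otherwise $\widetilde\Omega/(1-b)$ belongs to $\cH$, and twice its value at $\tfrac12\one$ is at most $(z'-2b)/(1-b)\le z'$.
The induction hypothesis gives
\[
\pi(t)\le W(z')\le W(z)+8\lambda(z'-z).
\]

Suppose next that $z'>2$ and $gt<1$.
Then $s=(1-gt)/(z-g)$ lies in $(0,1/2)$, and \eqref{eq:linear} gives $\Omega(t,s\one)\le1$.
By Proposition~\ref{prop:class}(d) and \eqref{eq:moments},
\[
\pi(t)\le\frac{4\lambda}{s}=8\lambda+\frac{4\lambda(z'-2)}{1-gt}
\le W(z)+8\lambda(2-z)+\frac{4\lambda(z'-2)}{1-gt}.
\]
Combining the two ranges, we obtain
\begin{equation}
\pi(t)\le W(z)+\lambda g(t-\tfrac12)\max\Bigl\{16,\frac8{1-gt}\Bigr\},
\qquad t\ge\tfrac12,\quad gt<1.
\label{eq:increment}
\end{equation}
The induction hypothesis for $\Omega(0,\cdot)$, and the first range at $t=1/2$, also give
\begin{equation}
\pi(0)\le W(z-g),\qquad\pi(t)\le W(z)\quad(0<t\le\tfrac12).
\label{eq:zero}
\end{equation}

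\smallskip\noindent\emph{Case 1: some sparse coordinate has $g\tau\ge1$.}
By \eqref{eq:sparse} and \eqref{eq:zero},
\begin{align*}
\Prb(A)&\le1-e^{-\lambda/\tau}+e^{-\lambda/\tau}W(z-g)\\
&\le1-e^{-\lambda(z-g+1/\tau)}+7\lambda(z-1)_+\le W(z).
\end{align*}

\smallskip\noindent\emph{Case 2: some regular coordinate has $g\le0.6$, or some sparse coordinate has $g\tau\le0.6$.}
In either event $g\le0.6$.
For $0.8<gt\le0.95$, the increment in \eqref{eq:increment} is at most $152\lambda<0.16$.
Since also $\pi\le1$, every $t>0$ satisfies
\[
\pi(t)\le W(z)+40\lambda g(t-\tfrac12)_++0.16\,\one\{gt>0.8\}+0.84\,\one\{gt>0.95\}.
\]
For $y>0.6$, inequality \eqref{eq:psitail} and the monotonicity of $t\psi(t)$ give $\Prb(g\xi_j>y)\le\alpha g\,\psi(y/0.6)/0.6$.
This is at most $1.12\lambda g$ for $y=0.8$ and at most $0.87\lambda g$ for $y=0.95$.

On the other hand, $\Prb(\xi_j=0)\ge0.99$ and $\pi(0)\le W(z)-0.998\lambda g$.
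Using \eqref{eq:moments}, we find
\[
\Prb(A)-W(z)\le\lambda g\,(64\lambda+0.16\cdot1.12+0.84\cdot0.87-0.99\cdot0.998).
\]
The positive terms in parentheses sum to less than $0.975$, and the subtracted term exceeds $0.988$.
Hence $\Prb(A)\le W(z)$.

\smallskip\noindent\emph{Case 3: two coordinates $i,j$ have $g_i,g_j>0.6$.}
Either one of $\xi_i,\xi_j$ vanishes or both are positive, so
\[
\Prb(A)\le2W(z-0.6)+100\lambda^2.
\]
Put $\ell(z)=z+7(z-1)_+$.
Then $\lambda\ell-2\lambda^2\le W\le\lambda\ell$ on $[0,2]$.
The piecewise linear inequality $2\ell(z-0.6)\le\ell(z)-0.2$ holds at $z=0.6,1,1.6,2$, and therefore on $[0.6,2]$.
Thus $\Prb(A)\le W(z)-0.2\lambda+102\lambda^2\le W(z)$.

\smallskip\noindent\emph{Case 4: none of the preceding cases applies.}
There is now at most one regular coordinate, and hence at least one sparse coordinate.
Every sparse coordinate satisfies $0.6<g_j\tau_j<1$.
For these coordinates, put $q_j=\Prb(\xi_j>0)$ and $v_j=\Prb(A\mid\xi_j>0)$.
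If some $v_j\le1/2$, then
\[
\Prb(A)\le W(z-g_j)+\frac{\lambda}{2\tau_j}\le W(z-g_j)+\frac{\lambda g_j}{1.2}\le W(z).
\]

It remains to exclude the possibility that all $v_j>1/2$.
Assume this, and suppose first that $\sum_jq_j\ge1/8$.
As each $q_j\le\alpha$, some subset of the sparse coordinates has total $q\in[1/8,1/4]$.
Inclusion--exclusion for the events $A\cap\{\xi_j>0\}$ over that subset gives $\Prb(A)\ge q/2-q^2/2\ge3/64$.
But Proposition~\ref{prop:class}(d) with $s=1/2$ gives $\Prb(A)\le8\lambda<3/64$.
Hence $\sum_jq_j<1/8$.

For a sparse coordinate $j$, letting $s$ decrease to zero in \eqref{eq:linear} gives $\Omega(\tau_j,0)\le g_j\tau_j<1$.
The event $A$ therefore requires that $\xi_j>\tau_j$ or that another coordinate be positive.
By \eqref{eq:sparse} and \eqref{eq:moments}, $v_j\le\alpha+1/8+10\alpha<1/2$.
This contradiction completes the induction.
\end{proof}

\begin{theorem}[Uncorrected substitution]
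\label{thm:exact}
In the model of Section~\ref{sec:framework}, let $0<\alpha\le0.001$.
For every $d$, every $f$ of the form \eqref{eq:system}, all sample sizes and all $\rvec\in[0,1]^d$,
\[
\Prb_{\rvec}\{S_\alpha(X)>f(\rvec)\}\le\alpha.
\]
For a parallel system with any sample sizes, the supremum of the left side over $\rvec$ equals $\alpha$.
\end{theorem}
\begin{proof}
Remove the components with $r_i=0$ or $r_i>c_{n_i,\alpha}(n_i)$, and standardize the others.
By Proposition~\ref{prop:reduce}, noncoverage implies $\Omega(\xi)>\Omega(\one)$ for a fixed $\Omega\in\cH$.
We may assume that $\Omega\not\equiv0$ and normalize $\Omega(\one)=1$.
Then $2\Omega(\tfrac12\one)\le1$, and Proposition~\ref{prop:induction} bounds the noncoverage by $W(1)=\alpha$.

For a parallel system, take $r_2=\cdots=r_d=0$ and let $r_1$ increase to $c_{n_1,\alpha}(1)$.
Noncoverage occurs whenever $X_1\ge1$, and the probability of this event tends to $\alpha$.
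\end{proof}

\subsection{A lower certificate for a Buehler limit}
For an ordering statistic $T$, the Buehler limit is
\[
L_\alpha(x)=\inf\bigl\{f(\rvec):\Prb_{\rvec}\{T(X)\ge T(x)\}>\alpha\bigr\},
\]
with value one for an empty set.

\begin{corollary}[Certificate without subdivision]
\label{cor:buehler}
In the model of Section~\ref{sec:framework}, put $\eta=\alpha$ if $\alpha\le0.001$, and $\eta=\alpha/3.15$ if $0.001<\alpha\le3/4$.
Then $S_\eta$ has coverage at least $1-\alpha$.
For the ordering $T=S_\eta$, we have $L_\alpha(x)\ge S_\eta(x)$ at every observation $x$.
\end{corollary}
\begin{proof}
Coverage follows from Theorems~\ref{thm:constant} and~\ref{thm:exact}.
If $f(\rvec)<S_\eta(x)$, then $\{T(X)\ge T(x)\}$ is contained in the noncoverage event.
Its probability is at most $\alpha$, so $\rvec$ is infeasible.
\end{proof}

For this ordering, the cell computation of \citet{li2026} can take $S_\eta(x)$ as a floor for its reported endpoint from the start.
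If $f$ is expensive to evaluate, any lower bound on $S_\eta(x)$ serves the same purpose.

\section{Examples}
\label{sec:examples}
\subsection{Series systems}
For a product, a known inequality for sums removes the correction at conventional levels.
Theorem~1 of \citet{roosta2015} implies that independent standard exponential variables $E_i$ satisfy
\begin{equation}
\Prb\Bigl\{\sum_i\mu_i(E_i-v)>0\Bigr\}\le e^{-v},\qquad\mu_i>0,\quad v>3/2.
\label{eq:exponential}
\end{equation}
For a regular or sparse component, Proposition~\ref{prop:slopes}(a) gives $F_x(r)\le\alpha(r/c_x)^{K_m}$ for every $x\ge1$.
Hence $\Prb(c_X\ge s)\le\alpha(r/s)^{K_m}$ for $s>0$.
Thus $\log(c_X/r)$ is stochastically at most $\{E_1-\log(1/\alpha)\}/K_m$.

By \eqref{eq:exponential}, the unadjusted product has coverage at least $1-\alpha$ whenever $\alpha<e^{-3/2}\approx0.223$.
In particular, the values $0.51090$ and $0.19784$ in Table~2 of \citet{li2026} are valid $90\%$ limits.
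This linear argument is in the spirit of Pavlov's method, and we make no claim of priority for it.

\subsection{Bridge networks}
Consider $k$ five-component bridges connected in series, so that $d=5k$.
Suppose that each component passes $1000$ tests without failure.
At component error level $\eta$, put $q=1-\eta^{1/1000}$.
The substituted upper limit for the system failure probability is
\[
1-S_\eta=1-(1-2q^2-2q^3+5q^4-2q^5)^k.
\]
Table~\ref{tab:bridge} evaluates this formula at the Bonferroni level $\alpha/d$ and at the level in Corollary~\ref{cor:buehler}.

\begin{table}[htbp]
\centering
\caption{Upper confidence limits for system failure probability, rounded upward to three significant figures.}
\label{tab:bridge}
\begin{tabular}{rrrr}
\toprule
Confidence & Components & Bonferroni & Corollary~\ref{cor:buehler}\\
\midrule
$90\%$ & 5 & $3.07\times10^{-5}$ & $2.39\times10^{-5}$\\
$90\%$ & 1000 & $3.34\times10^{-2}$ & $4.75\times10^{-3}$\\
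$99.9\%$ & 5 & $1.46\times10^{-4}$ & $9.55\times10^{-5}$\\
$99.9\%$ & 1000 & $7.35\times10^{-2}$ & $1.90\times10^{-2}$\\
\bottomrule
\end{tabular}
\end{table}

Neither substitution nor the Buehler limit ordered by the plug-in estimate dominates the other.
In the two-component example of the introduction, the certified Buehler limit $0.68128$ is the better one.
For a single bridge, fix four reliabilities at zero or one so that the fifth component, with reliability $r$, decides the system state.
The plug-in estimate then equals one with probability $r^{1000}$.
The all-success Buehler limit for that ordering is therefore at most $\alpha^{1/1000}$.
At $90\%$ confidence it cannot bound the failure probability below about $2.3\times10^{-3}$, nearly a hundred times the substituted bound.

\subsection{Shared samples and lifetime models}
\begin{proposition}[Models requiring the full correction]
\label{prop:fail}
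Fix $d,n\ge1$ and $0<\alpha<1$.
The supremum of the noncoverage of substitution equals $1-(1-\alpha)^d$ in each of the following settings.
\begin{enumerate}
\item[(a)] A coherent system may contain any number of independent copies of $d$ component types, and each type has one independent binomial sample of size $n$.
\item[(b)] A parallel system has $d$ exponential components, each with its own independent sample of $n$ complete lifetimes and the usual gamma-pivot limit.
\end{enumerate}
\end{proposition}
\begin{proof}
The upper bound follows from monotonicity and the independence of the $d$ limits.

For (a), give all types reliability $r$, and choose $r<\rho<c_{n,\alpha}(1)$.
Form one block from $N$ copies of each type, functioning when at least $\rho N$ copies function, and connect the blocks in parallel.
As $N\to\infty$, the true reliability tends to zero, whereas the substituted limit tends to one if any sample contains a success.
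For large $N$ the noncoverage is thus at least $1-(1-r)^{nd}$.
Let $r$ increase to $c_{n,\alpha}(1)$.

For (b), give every component mission reliability $r$.
Its limit is $r^{\gamma/\Gamma_i}$, where the $\Gamma_i$ are independent $\operatorname{Gamma}(n,1)$ variables and $\Prb(\Gamma_i>\gamma)=\alpha$.
The system reliability is at most $dr$.
If some $\Gamma_i>\gamma$, then $r^{\gamma/\Gamma_i}>dr$ for all sufficiently small $r$.
Fatou's lemma as $r\to0$ gives the result.
\end{proof}

Lifetime tests can be reduced to mission-time success indicators, as \citet{li2026} notes.
Theorems~\ref{thm:constant} and~\ref{thm:exact} apply to the resulting counts for any lifetime distributions, provided that each component is sampled separately.

\section{Concluding remarks}
\label{sec:conclusion}
For independent components with separate binomial samples, the correction needed for substitution does not grow with the system.
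Dividing a conventional error level by $3.15$ suffices for every monotone structure, and at confidence $99.9\%$ or higher no division is needed.
These guarantees concern a prespecified structure.
They are not simultaneous over structures selected after testing.

We have not determined the worst-case noncoverage for $0.001<\alpha\le1/4$; our results place it between $\alpha$ and $3.15\alpha$.
The threshold $0.001$ comes from the estimates in Proposition~\ref{prop:induction}, which were chosen to be checkable by hand.
We conjecture that uncorrected substitution remains valid for every monotone structure when $\alpha\le0.1$.
Sharper component tails and a numerically verified choice of $W$ are a possible route to those levels.

\end{document}
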